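# How many binary variables does "Binarize and Project" need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixed-integer linear programs with $n\ge2$ bounded integer variables. Roy showed that, after a unary reformulation into binary variables, one lift-and-project convexification cuts off any fractional vertex. We study how many binary variables this guarantee requires. If each integer variable is binarized separately, Roy's count is exactly optimal. If binary variables may be shared, it can be far from optimal. When the integer variables are nonnegative and sum to at most an integer $\beta\ge n$, we obtain the guarantee with $O(\beta\log^2n)$ binary variables and constraints, instead of $n\beta$.

The construction covers the non-integer points of a simplex by split sets with 0-1 coefficients. For $\beta\ge9n$, we prove that the order $\beta\log^2n$ is optimal among all such covers with bounded coefficients. For arbitrary reformulations, we prove a lower bound of order $\beta\log n$ when $\beta$ is large in terms of $n$.

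Finally, we determine the required number of binary variables, up to logarithmic factors in $n$, for every compact down-closed domain. On a whole box of fixed dimension, dilated by a growing factor, no reformulation saves asymptotically more than half of Roy's variables.

*Key words:* Binary reformulation, Lift-and-project, Split sets, Lower bounds.

## 1. Introduction

The problems studied here are

$$\min\ dx+d'y\qquad\text{s.t.}\quad (x,y)\in P,\quad x\in\mathbb Z^n,\tag{1}$$

where $P=\{(x,y)\in S\times\mathbb R^{n'}\mid Ax+By\ge c\}$, the box $S=[0,b_1]\times\dots\times[0,b_n]$ has positive integer bounds, and $n\ge2$.

The "Binarize and Project" method of Roy [17] rewrites $x$ as $Tz$ with $z$ binary, applies lift-and-project [4] to $z$, and projects the result back. With the logarithmic expansion, several convexifications may be needed before the projection changes at all [13]. The main result of Roy [17, Proposition 9] is that one convexification always cuts off a given fractional vertex if one uses the *strong non-compact reformulation*

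$$x_i=z_i^1+\dots+z_i^{b_i},\qquad z_i^1\ge\dots\ge z_i^{b_i}.$$

The price is $\sum_ib_i$ binary variables, which led Roy to leave variables with large ranges unreformulated in his experiments. We ask how far this price can be lowered.

Later work examined the strength of this reformulation [6], compared binarizations through their split closures [8], and counted the convexifications that the classical ones require [3]. In these papers each integer variable has its own binary variables. Roy's definition is wider: it allows a binary variable to depend on several integer variables. We call such reformulations *coupled*.

Our main finding is that coupling replaces $\sum_i\max x_i$ by $\max\sum_ix_i$, up to logarithmic factors and the cost $\Lambda=\sum_i\lceil\log(b_i+1)\rceil$ of writing $x$ in base two. Table 1 summarizes the results. There, $\Delta_\beta=\{x\ge0\mid\sum_ix_i\le\beta\}$, and $e_i$ is the $i$-th unit vector.

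**Table 1.** Number of binary variables needed to cut off, in one convexification, every fractional vertex with $x$ in a given domain.

| Domain | Separate (exact) | Coupled, upper bound | Lower bound for every reformulation |
|---|---|---|---|
| $\Delta_\beta$, all $b_i=\beta\ge n$ | $n\beta$ | $O(\beta\log^2n)$ | $\Omega(\beta\log n)$, for $\beta$ large in terms of $n$ |
| Compact, down-closed, containing each $b_ie_i$, with $\max\sum x_i=\beta$ | $\sum b_i$ | $O(\Lambda+\beta\log^2n)$ | $\Omega(\Lambda+\beta/\log n)$ |
| The $q$-dimensional faces of $[0,b]^n$, $1\le q\le n$ | $nb$ | $O(\Lambda+qb\log^2n)$, with no bound on the number of constraints | $\Omega(\Lambda+qb)$ |
| The whole box | $\sum b_i$ | $\sum b_i$ | $(\frac12-o(1))\sum b_i$, as a fixed box is dilated |

We also prove that, for $\beta\ge9n$, the least number of split sets with bounded coefficients covering $\Delta_\beta\setminus\mathbb Z^n$ is $\Theta(\beta\log^2n)$.

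Several related ideas have appeared with other aims. Binary variables for the values of sums are used in [11], and integrality of a few linear forms in [14]; in both, the forms are chosen from the constraints of the problem. Describing a set as an intersection of two-term disjunctions is the idea of independent branching [10]. Covers by split sets are studied in [5, 9]. We know of no earlier reformulation that has Roy's guarantee with fewer than $\sum_ib_i$ binary variables on these domains, and of no earlier lower bound for coupled reformulations with this guarantee.

Section 2 turns the guarantee into a covering condition. Section 3 gives the coupled reformulation, and section 4 the lower bounds. Section 5 treats problems with few constraints, and section 6 states what remains open.

Logarithms are in base two, $x(J)=\sum_{i\in J}x_i$, and $C$ and $\kappa$ denote positive absolute constants whose values may change from line to line.

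## 2. Basis of the analysis

**Definition 1. (Reformulation)** A reformulation with $m$ binary variables is a matrix $T\in\mathbb Z^{n\times m}$ together with a polytope $R=\{z\in[0,1]^m\mid Dz\ge g\}$ such that:

1. every $x\in S$ equals $Tz$ for some $z\in R$;
2. every $p\in S\cap\mathbb Z^n$ equals $Tz(p)$ for some binary $z(p)\in R$;
3. $Tz\in S$ for every binary $z\in R$.

It is *separate* if $R=R_1\times\dots\times R_n$ and $x_i$ depends only on the variables of $R_i$.

This is Definition 1 of [17], except that we allow $g\ne0$, as [8] does. The reformulation of section 3 has $g=0$. Since the vectors $z(p)$ are distinct, every reformulation satisfies

$$m\ge\sum_i\log(b_i+1)\ge\max(n,\Lambda/2).\tag{2}$$

Let $P_{01}=\{(z,y)\mid z\in R,\ (Tz,y)\in P\}$. Convexifying $z_j$ replaces $P_{01}$ by the convex hull of its faces $z_j=0$ and $z_j=1$. Projecting means applying the map $(z,y)\mapsto(Tz,y)$.

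**Definition 2. (Separation)** For $a\in\{0,1\}$, let $K_j^a=T(R\cap\{z_j=a\})$. The variable $z_j$ *excludes* $x$ if $x\notin K_j^0\cup K_j^1$. The reformulation *separates* $X\subseteq S$ if every point of $X\setminus\mathbb Z^n$ is excluded by some variable. We write $\mu(X)$ for the least number of binary variables of a reformulation that separates $X$.

The sets $K_j^0$ and $K_j^1$ are convex, and together they contain $S\cap\mathbb Z^n$.

**Proposition 1** *A vertex $(x',y')$ of $P$ is cut off by convexifying $z_j$ and projecting if and only if $z_j$ excludes $x'$.*

**Proof:** The projection is the convex hull of $\{(x,y)\in P\mid x\in K_j^0\cup K_j^1\}$. A vertex of $P$ lies in the convex hull of a subset of $P$ exactly when it lies in that subset. ∎

Every point is a vertex of some polyhedron. Separating $X$ therefore means exactly that, in every problem (1), each vertex with $x'\in X\setminus\mathbb Z^n$ is cut off by one suitably chosen convexification. Roy's result gives $\mu(S)\le\sum_ib_i$. The next observation, which is implicit in [8, Proposition 5], shows that any saving must come from coupling.

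**Proposition 2** *Suppose $X$ contains the segments $[0,b_ie_i]$ for all $i$. Then $\mu(X)\ge\max_ib_i$, and every separate reformulation that separates $X$ has at least $\sum_ib_i$ binary variables.*

**Proof:** A variable $z_j$ cannot exclude both $(t-\frac12)e_i$ and $(t'-\frac12)e_i$ for integers $1\le t<t'\le b_i$. Indeed, two of the points $(t-1)e_i$, $te_i$, $t'e_i$ lie in the same set $K_j^a$, and the segment between them contains one of those two half-integer points. So at least $b_i$ variables exclude points of the $i$-th segment.

In a separate reformulation these variables belong to $R_i$. This is because a point of the $i$-th segment can be represented by a vector that agrees with the binary vector $z(0)$ in all other blocks. ∎

## 3. Cut generation through a coupled reformulation

We apply the unary expansion to sums $x(J)$, and only on an initial part of their range. A sum is non-integer whenever it contains exactly one fractional coordinate. If about $f$ coordinates are fractional, we spread all coordinates over a multiple of $f$ sums. Many sums then contain exactly one fractional coordinate, and few can be much larger than $\beta/f$. The first half of the following proof is the standard random construction of expanders with many unique neighbours (see [18]).

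**Proposition 3** *For every $\beta>0$ there is a list $\mathcal L$ of pairs $(J,L)$, with $J\subseteq\{1,\dots,n\}$ and $L$ a positive integer, such that*

$$\sum_{(J,L)\in\mathcal L}L\le C(n+\beta\log^2n)$$

*and the following holds. For every nonempty $F\subseteq\{1,\dots,n\}$ and every $v\in\Delta_\beta$, some pair satisfies $|J\cap F|=1$ and $v(J)<L$.*

**Proof:** Let $f\le n$ be a power of two, and let $h=\lceil\log(8n/f)\rceil$. Take $h$ independent random partitions of $\{1,\dots,n\}$, each of which sends every element independently to one of $512f$ classes, uniformly.

Fix $F$ of size $s$, with $f\le s<2f$, and reveal the $hs$ assignments of its elements one at a time. Call an assignment a *collision* if its class already contains an element of $F$. Whatever happened earlier, this has probability less than $1/256$. The probability of at least $hs/4$ collisions is thus at most

$$2^{hs}\,256^{-hs/4}=2^{-hs}.$$

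There are at most $(\mathrm en/f)^s$ sets of size $s$, and $\sum_{s\ge1}(\mathrm e/8)^s<1$. We may therefore fix the partitions so that every $F$ with $f\le|F|<2f$ has fewer than $h|F|/4$ collisions.

A class with $a\ge2$ elements of $F$ accounts for $a-1\ge a/2$ collisions. Hence, over all $h$ partitions, at least $h|F|/2\ge hf/2$ classes meet $F$ in exactly one element. On the other hand, each partition has at most $f/4$ classes with $v(J)\ge4\beta/f$. So some class has $|J\cap F|=1$ and $v(J)<4\beta/f$.

For each $f$, put all nonempty classes in $\mathcal L$, with $L=\lceil4\beta/f\rceil$. Summing over the powers of two $f\le n$ gives

$$\sum L\le512\sum_f(4\beta+f)\lceil\log(8n/f)\rceil\le C(\beta\log^2n+n).\qquad∎$$

**Definition 3. (Coupled reformulation)** Let $l_i=\lceil\log(b_i+1)\rceil$. Write $x_i$ as a weighted sum of $l_i$ binary variables, with weights $2^0,\dots,2^{l_i-2}$ and $b_i-2^{l_i-1}+1$. This defines $T$, whose other columns are zero. For each $(J,L)\in\mathcal L$, add binary variables $\zeta^1,\dots,\zeta^L$ and the constraints

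$$\zeta^1\ge\dots\ge\zeta^L,\qquad\sum_{t=1}^L\zeta^t\ \le\ x(J)\ \le\ \sum_{t=1}^L\zeta^t+b(J)\,\zeta^L.\tag{3}$$

**Proposition 4** *Definition 3 gives a reformulation that separates $S\cap\Delta_\beta$. It has at most $\Lambda+C(n+\beta\log^2n)$ binary variables and at most $C(n+\beta\log^2n)$ constraints besides the bounds on $z$. If all $b_i$ equal $\beta\ge n$, both numbers are $O(\beta\log^2n)$.*

**Proof:** The weights for $x_i$ are positive, and their subset sums are exactly $0,\dots,b_i$. For any $x\in S$, the values

$$\zeta^t=\min\bigl(1,\max(0,x(J)-t+1)\bigr)$$

satisfy (3), and they are binary when $x$ is integer. So the three rules of definition 1 hold.

By (3), $\zeta^t=1$ implies $x(J)\ge t$. Also, $\zeta^t=0$ implies $\zeta^t=\dots=\zeta^L=0$, and so $x(J)\le t-1$. Thus $\zeta^t$ excludes every $x$ with $t-1<x(J)<t$.

Let $x\in S\cap\Delta_\beta$ be non-integer. Apply proposition 3 with $v=x$ and $F=\{i\mid x_i\notin\mathbb Z\}$. The resulting pair has $x(J)\notin\mathbb Z$ and $0<x(J)<L$, so $\zeta^{\lceil x(J)\rceil}$ excludes $x$.

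The counts follow from proposition 3. For the last statement, note that $n\log(\beta+1)\le\beta\log(n+1)$ when $\beta\ge n$. ∎

Algorithm 1 states the resulting procedure.

> Step 1: Let $(x',y')$ be a vertex of $P$ with $x'\in\Delta_\beta\setminus\mathbb Z^n$.
>
> Step 2: Find $(J,L)\in\mathcal L$ with $x'(J)\notin\mathbb Z$ and $x'(J)<L$.
>
> Step 3: Convexify the variable $\zeta^{\lceil x'(J)\rceil}$ of this pair.
>
> Step 4: Return an inequality that is valid for the projection and violated by $(x',y')$.

**Algorithm 1.** *Cutting off a fractional vertex with the coupled reformulation*

**Remark 5** The reformulation depends only on $S$ and $\beta$, so the guarantee persists after cuts or branching constraints are added to $P$. The variable to convexify must be chosen as in step 2. The cut comes from a disjunction on a sum, and we do not claim that it dominates the cut given by Roy's reformulation.

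## 4. Lower bounds

### 4.1. A counting bound

The first bound holds for all values of the bounds $b_i$. It uses the familiar link between Helly's theorem and lexicographic optimization (see [1]).

**Proposition 6** *If $X$ contains a convex set $Y$ of dimension at most $k$, where $1\le k\le n$, then*

$$\mu(X)\ge\frac{k}{2\mathrm e}\,|Y\cap\mathbb Z^n|^{1/k}.$$

**Proof:** Take a reformulation with $m$ variables that separates $X$, and let $p\in Y\cap\mathbb Z^n$. The sets $Y\cap K_j^{z_j(p)}$, $j=1,\dots,m$, have a convex intersection that contains $p$ and no non-integer point. This intersection is therefore $\{p\}$.

Add to these sets the convex set $Y^-$ of points of $Y$ that are lexicographically smaller than $p$. The intersection becomes empty. By Helly's theorem, some subfamily of at most $k+1$ sets has empty intersection. This subfamily includes $Y^-$, since the other sets contain $p$.

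Hence $p$ is the lexicographic minimum of the intersection of $Y$ with at most $k$ of the $2m$ sets $K_j^a$, and these sets determine $p$. Since $k\le m$ by (2),

$$|Y\cap\mathbb Z^n|\le\sum_{i\le k}\binom{2m}{i}\le(2\mathrm em/k)^k.\qquad∎$$

A set $X$ is *down-closed* if $0\le x\le v$ and $v\in X$ imply $x\in X$. Packing constraints define such sets.

**Proposition 7** *Let $X\subseteq S$ be compact and down-closed, with $\beta=\max_{x\in X}\sum_ix_i>0$. Then*

$$\max\Bigl(\frac\Lambda2,\ \frac{\beta}{2\mathrm e(1+\ln n)}\Bigr)\le\mu(X)\le C(\Lambda+\beta\log^2n).$$

**Proof:** The upper bound is proposition 4, and the bound $\Lambda/2$ is (2). Let $v\in X$ attain $\beta$, and order the coordinates so that $v_1\ge\dots\ge v_n$. The box $[0,v_1]\times\dots\times[0,v_k]\times\{0\}^{n-k}$ lies in $X$ and has at least $v_k^k$ integer points. Proposition 6 gives $v_k\le2\mathrm e\mu(X)/k$, and we sum over $k$. ∎

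### 4.2. Split sets with bounded coefficients

A *split set* is a set $\{x\mid\tau<\pi x<\tau+1\}$ with $\pi\in\mathbb Z^n\setminus\{0\}$ and $\tau\in\mathbb Z$. For $\beta\ge n$, section 3 covers $\Delta_\beta\setminus\mathbb Z^n$ by $O(\beta\log^2n)$ split sets with $\pi\in\{0,1\}^n$. We show that both logarithms are needed, however the sums and thresholds are chosen.

The proof uses the entropy argument for covering a complete graph by bipartite graphs [15]. It then adds the results over all scales, as is done for superconcentrators in [16].

**Proposition 8** *Let $\beta\ge9n$. If $N$ split sets with $\|\pi\|_\infty\le Q$ cover $\Delta_\beta\setminus\mathbb Z^n$, then $N\ge\kappa\,\beta\log^2n/Q$.*

**Proof:** We may assume that $n$ is a power of two, by restricting to a coordinate face and dropping the split sets whose normal vanishes there. Fix a power of two $k\le n$, and put $W=\lfloor\beta/(9k)\rfloor\ge\beta/(18k)$. Choose the following three objects independently.

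- Divide the coordinates into $k$ blocks of size $n/k$. Let $s\in\{0,1\}^n$ have one uniformly chosen 1 in each block.
- Let $w$ be uniform on $\{1,3,\dots,2W-1\}$.
- For each *level* $\ell=0,\dots,\log k$, draw $k/2^\ell$ pairs $(i,\xi)$. Here $i$ is uniform on $\{1,\dots,n\}$, $\xi$ is uniform on $\{0,\dots,\lceil2^{3\ell/4}W\rceil-1\}$, and all draws are independent. Let $u$ be the sum of all the vectors $\xi e_i$.

We have $\|u\|_1\le kW\sum_{\ell\ge0}2^{-\ell/4}\le7kW$. So every point $u+ws$ lies in $\Delta_\beta$.

*An entropy inequality.* For a split set $(\pi,\tau)$ and an odd integer $t$, let $E_t$ be the event

$$2\pi u+wt=2\tau+1.$$

Fix $u$ and $w$, and let $s\ne s'$ be two possible values of $s$. Since $w$ is odd, $x=u+w(s+s')/2$ is non-integer, and so it lies in one of the split sets. Since $2x$ is integer, $2\pi x=2\tau+1$. Thus $t=\pi s+\pi s'$ is odd, $E_t$ holds, and exactly one of $\pi s$ and $\pi s'$ exceeds $t/2$.

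It follows that $s$ is determined by the answers to the questions "is $\pi s>t/2$?", asked for all split sets and all $t$ for which $E_t$ holds. The entropy of $s$ is $k\log(n/k)$. Write $\operatorname{ent}$ for the binary entropy function. Subadditivity of entropy, averaged over $u$ and $w$, gives

$$k\log(n/k)\le\sum_{(\pi,\tau)}\ \sum_{t\text{ odd}}\Pr(E_t)\,\operatorname{ent}\bigl(\Pr(\pi s>t/2)\bigr).\tag{4}$$

Now fix a split set. Let $\delta$ be the fraction of nonzero coefficients of $\pi$, and let $\lambda=k\delta$.

*The entropies.* The integer random variable $Z=\pi s$ has variance $\sigma^2\le Q^2\lambda$. Let $a$ be an integer nearest to its mean. Since $|Z-\mathbb EZ|\ge|a-\mathbb EZ|$ always, we have $\mathbb E(Z-a)^2\le2\sigma^2$. We use $\operatorname{ent}(\theta)\le C\min(\theta,1-\theta)^{3/4}$ and Chebyshev's inequality on each side of $a$, and then compare the sum with an integral:

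$$\sum_{t\text{ odd}}\operatorname{ent}\bigl(\Pr(Z>t/2)\bigr)\le C\sum_{r\ge1}\min\Bigl(1,\frac{2\sigma^2}{r^2}\Bigr)^{3/4}\le C\sigma\le CQ\sqrt\lambda.\tag{5}$$

*The probabilities.* Since $t\ne0$, at most one value of $w$ satisfies $E_t$ for a given $u$. So $\Pr(E_t\mid u)\le1/W$.

When $\lambda\ge1$ we can do better. Let $\ell=\lfloor\frac45\log\lambda\rfloor\le\log k$. The indices drawn at level $\ell$ all miss the support of $\pi$ with probability at most $\exp(-\lambda/2^\ell)\le\exp(-\lambda^{1/5})$. If one of them hits the support then, given everything else, at most one value of its $\xi$ satisfies $E_t$. Hence

$$\Pr(E_t)\le\frac{\exp(-\lambda^{1/5})+2^{-3\ell/4}}{W}\le\frac{C\lambda^{-3/5}}{W}.\tag{6}$$

*Summing over scales.* Let $\psi(\lambda)=\min(\lambda^{1/2},\lambda^{-1/10})$. Inserting these estimates in (4), and using $kW\ge\beta/18$, we obtain

$$\log(n/k)\le\frac{CQ}{\beta}\sum_{(\pi,\tau)}\psi(k\delta).$$

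Add these inequalities for $k=1,2,4,\dots,n$. The left sides total at least $\frac12\log^2n$. For each split set, $\sum_k\psi(k\delta)$ is bounded by two geometric series, hence by an absolute constant. So $\frac12\log^2n\le CQN/\beta$. ∎

### 4.3. Arbitrary reformulations with large bounds

For a general binary variable, the sets $K^0$ and $K^1$ may overlap and have many facets. We show that, away from the boundary of the domain, they act on almost all integer points through at most two hyperplanes. The estimate of facets by their volume goes back to Andrews [2].

Let $G\subset\mathbb R^n_+$ be a full-dimensional polytope, and let $G'$ be a compact subset of its interior.

**Proposition 9** *For every $\varepsilon>0$, the following holds for all $r$ large enough in terms of $G$, $G'$ and $\varepsilon$. If a reformulation with $m$ binary variables separates $rG$, then there is a family $\mathcal H$ of at most $2m$ hyperplanes with this property: for all but at most $\varepsilon mr^{n-1}$ points $p\in rG'\cap\mathbb Z^n$, the normals of the hyperplanes of $\mathcal H$ through $p$ span $\mathbb R^n$.*

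**Proof:** Norms in this proof are Euclidean. Choose $\rho>0$ so that the closed ball of radius $\rho$ about each point of $G'$ lies in $G$. Fix $j$, and let

$$M^a=\operatorname{conv}\{p\in rG\cap\mathbb Z^n\mid z_j(p)=a\}\subseteq K_j^a.$$

We will find at most two hyperplanes such that all but $\varepsilon r^{n-1}$ points $p\in rG'\cap\mathbb Z^n$ satisfy:

(∗) either $p$ is interior to $M^0$ or to $M^1$, or $p$ lies on one of these hyperplanes and $M^0\cup M^1$ contains a neighbourhood of $p$ in that hyperplane.

*The degenerate case.* Suppose that $M^0$, say, lies in a hyperplane, and choose $e_i$ not parallel to it. Let $g$ be an integer point within distance 1 of $rG'$. If $\rho r\ge3$, the five points $g+te_i$ with $t\in\{-2,\dots,2\}$ lie in $rG$, and at most one of them is in $M^0$. So $g\in M^1$. Every $p\in rG'\cap\mathbb Z^n$ is then interior to $M^1$, and (∗) holds. From now on, both polytopes are full-dimensional.

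*Facets with large normals.* Let $\Phi$ be a facet of $M^0$ or $M^1$, with primitive integer outer normal $\pi$. Triangulate $\Phi$ using all its integer points as vertices. Each simplex has $n$ vertices and $(n-1)$-dimensional volume at least $\|\pi\|/(n-1)!$. Therefore

$$|\Phi\cap\mathbb Z^n|\le n!\operatorname{vol}(\Phi)/\|\pi\|.$$

The surface area of each $M^a$ is at most that of $rG$. So there is a number $Q$, depending only on $G$ and $\varepsilon$, such that the facets with $\|\pi\|>Q$ contain at most $\varepsilon r^{n-1}/2$ integer points in total. Discard these points, and call the other facets *small*.

The number of small facets is bounded in terms of $n$ and $Q$. Two facets of the same polytope share $O(r^{n-2})$ integer points. Discard also the points that lie on two small facets of the same polytope. For large $r$, at most $\varepsilon r^{n-1}$ points have been discarded.

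Call a small facet of $M^a$ *exposed* if it contains a point of $rG'\cap\mathbb Z^n$ that is not interior to $M^{1-a}$. A remaining point that is interior to neither polytope lies in the relative interior of an exposed facet. To obtain (∗), it now suffices to show that each polytope has at most one exposed facet.

*At most one exposed facet.* Suppose that $M^0$ has two, with normals $\pi\ne\pi'$, and let $p$ and $p'$ be points on them as in the definition. The normals are not positively proportional, so there is an integer vector $v$, depending only on them, with $\pi v<0<\pi'v$.

Let $L=\lfloor\rho r/\|v\|\rfloor$ and $p''=p'+Lv$. For large $r$, this integer point of $rG$ lies beyond the second facet, so $p''\in M^1$. Since $\pi p'\le\pi p$, we also have $\pi(p-p'')\ge L$.

As $p$ is not interior to $M^1$, there is a unit vector $\alpha$ with $\alpha(x-p)\ge0$ for all $x\in M^1$. Put $\eta=\rho/(2\operatorname{diam}G)$ and $u=\eta(p-p'')$. Then

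$$\|u\|\le\rho r/2,\qquad\alpha u\le0,\qquad\pi u\ge\eta L.$$

Let $g$ be an integer vector nearest to $u-n\alpha$. The rounding error is at most $\sqrt n/2$, so

$$\alpha g<0,\qquad\pi g\ge\eta L-2nQ,\qquad\|g\|\le\rho r/2+2n.$$

Only finitely many pairs $(\pi,\pi')$ are possible. Hence, for $r$ large enough in terms of $G$, $G'$ and $\varepsilon$, we have $\pi g>0$ and $\|g\|\le\rho r$. Then $p+g$ is an integer point of $rG$ that lies in neither $M^0$ nor $M^1$, a contradiction. The same argument applies to $M^1$, and (∗) follows.

*All variables together.* Let $\mathcal H$ consist of the hyperplanes found for all $j$, and let $p$ satisfy (∗) for every $j$. Suppose some $v\ne0$ is parallel to all hyperplanes of $\mathcal H$ through $p$. Then, for small $\theta>0$, the point $p+\theta v$ is a non-integer point of $rG$ that no variable excludes. This contradicts separation. ∎

We first apply this to the box, where it shows that Roy's reformulation is asymptotically within a factor two of the best possible.

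**Proposition 10** *Fix $n$ and $b_1,\dots,b_n$, and take the box $S_r=\prod_i[0,rb_i]$, with $r$ an integer. Then $\mu(S_r)\ge(\frac12-o(1))\sum_irb_i$ as $r\to\infty$.*

**Proof:** Let $m=\mu(S_r)\le r\sum_ib_i$. Apply proposition 9 to $G=S_1$ and the concentric box $G'$ obtained by scaling $G$ by $1-\eta$, where $0<\eta<1$. Let $p$ be uniform on $rG'\cap\mathbb Z^n$. Its coordinates are independent, and the $i$-th takes $N_i=(1-\eta)rb_i+O(1)$ values.

Give a hyperplane with normal $\pi$ the weight $\max\{N_i\mid\pi_i\ne0\}$. The probability that it contains $p$ is at most the reciprocal of its weight. So the expected total weight of the hyperplanes through $p$ is at most $2m$.

With probability $1-O(\varepsilon)$, where the implied constant depends on $G'$ and $G$ only, some $n$ hyperplanes through $p$ have independent normals. A nonzero term of their determinant orders them so that the $i$-th has a nonzero $i$-th coefficient. Their total weight is then at least $\sum_iN_i$. Hence $2m\ge(1-O(\varepsilon))\sum_iN_i$. Let $r\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. ∎

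On the simplex, proposition 9 shows that at least one logarithm in proposition 4 is needed by every reformulation.

**Proposition 11** *There is an absolute constant $\kappa>0$ such that, for every $n$ and all integers $\beta$ large enough in terms of $n$, every reformulation that separates $\Delta_\beta$ has at least $\kappa\beta\log n$ binary variables.*

**Proof:** We may assume $m\le n\beta$. Apply proposition 9 with $G=\Delta_1$, $r=\beta$,

$$G'=\Bigl\{x\Bigm|x_i\ge\tfrac1{10n}\text{ for all }i,\ \textstyle\sum_ix_i\le\frac45\Bigr\},\qquad\varepsilon=\frac{1}{2n(10n)^n}.$$

Fix a power of two $k\le n$, and let $I$ be a uniformly random set of $k$ coordinates. Put $W=\lfloor\beta/(5k)\rfloor$ and $W'=\lfloor\beta/(5n)\rfloor$. Given $I$, choose the coordinates of $p$ independently and uniformly, from $\{W,\dots,2W-1\}$ on $I$ and from $\{W',\dots,2W'-1\}$ elsewhere.

For large $\beta$, we have $p\in\beta G'$, and no point has probability greater than $(10n/\beta)^n$. So the normals through $p$ span $\mathbb R^n$ with probability at least $\frac12$. In that case at least $k$ hyperplanes through $p$ have a normal that is nonzero on $I$. The expected number of such hyperplanes is therefore at least $k/2$.

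Fix a hyperplane $H$ with normal $\pi$. Let $\delta$ be the fraction of nonzero coefficients of $\pi$, and let $\nu$ be the number of them in $I$. If $\nu\ge1$, then

$$\Pr(p\in H\mid I)\le\frac{C}{W\sqrt\nu}.\tag{7}$$

To see this, fix all coordinates except those $\nu$. After reversing the order on coordinates with $\pi_i<0$, the points on $H$ form an antichain in a product of $\nu$ chains with $W$ elements each. Such an antichain is no larger than the largest set of points with a given coordinate sum [7], and that set has at most $CW^{\nu-1}/\sqrt\nu$ elements [12].

The variable $\nu$ is hypergeometric, with mean $\lambda=k\delta$ and variance at most $\lambda$. Thus $\Pr(\nu\ge1)\le\lambda$ and $\Pr(\nu<\lambda/2)\le4/\lambda$. With (7), this gives

$$\Pr(p\in H\text{ and }\nu\ge1)\le\frac CW\min(\lambda,\lambda^{-1/2}).$$

Summing over $\mathcal H$, and using $kW\ge\beta/10$, we get

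$$\beta\le C\sum_{H\in\mathcal H}\min\bigl(k\delta,(k\delta)^{-1/2}\bigr).$$

Now add these inequalities over the powers of two $k\le n$, of which there are at least $\log n$. Each hyperplane contributes at most an absolute constant in total. Hence $\beta\log n\le C|\mathcal H|\le2Cm$. ∎

## 5. Comparison on problems with few constraints

Coupling also helps when $\sum_ix_i$ is large but the problem has few rows. Let $S=[0,b]^n$, and suppose that $Ax+By\ge c$ has $q$ rows, with $1\le q\le n$. At a vertex of $P$, at most $q$ coordinates of $x$ lie strictly between their bounds. So $x$ belongs to the union $X_q$ of the $q$-dimensional faces of $S$. By proposition 2, a separate reformulation needs $nb$ binary variables to separate even $X_1$.

**Proposition 12** *We have*

$$\max\Bigl(\frac\Lambda2,\ \frac{q(b+1)}{2\mathrm e}\Bigr)\le\mu(X_q)\le C(\Lambda+qb\log^2n).$$

**Proof:** The lower bounds follow from (2) and from proposition 6 applied to a face.

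For the upper bound, take the list $\mathcal L$ of proposition 3 with $\beta=qb$. Encode each $p\in S\cap\mathbb Z^n$ by the $\Lambda$ digits of definition 3, together with the bits

$$\zeta^t(p)=\Bigl\lfloor\frac{p(J)-t}{L}\Bigr\rfloor\bmod2,\qquad(J,L)\in\mathcal L,\quad t=1,\dots,L.\tag{8}$$

Let $T$ read $p$ from the digits, and let $R$ be the convex hull of these binary vectors. This is a reformulation. For each bit $\zeta^t$, the set $K^a$ is the convex hull of the points $p$ with $\zeta^t(p)=a$.

Let $x$ be a non-integer point of a $q$-dimensional face $\Phi$. Let $v$ equal $b$ on the free coordinates of $\Phi$ and 0 elsewhere. Proposition 3, applied to $v$ and the fractional coordinates of $x$, gives a pair $(J,L)$ with two properties: $x(J)\notin\mathbb Z$, and the sum over $J$ varies by at most $L$ on $\Phi$.

Put $t'=\lceil x(J)\rceil$, and choose $t\in\{1,\dots,L\}$ congruent to $t'$ modulo $L$. The range of the sum on $\Phi$ has integer endpoints, so it contains $t'-1$ and $t'$. It therefore lies within $[t'-L,\,t'+L-1]$. On the integer points of $\Phi$, the bit $\zeta^t$ thus takes one value where $p(J)\le t'-1$ and the other value where $p(J)\ge t'$.

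Since $\Phi$ is a face of $S$, the set $K^a\cap\Phi$ is the convex hull of the integer points of $\Phi$ with $\zeta^t(p)=a$. Neither of these two hulls contains $x$. ∎

Unlike proposition 4, this result gives no bound on the number of constraints describing $R$.

**Example 1** For a single knapsack constraint, $q=1$, the one pair $J=\{1,\dots,n\}$, $L=b$ has the two properties used in the proof. With $n=100$ and $b=1000$, the digits and the bits (8) total $2000$ binary variables. The strong non-compact reformulation has $100\,000$. By proposition 2, no reformulation separates $X_1$ with fewer than $1000$.

## 6. Conclusion

For cutting off fractional vertices in one convexification, Roy's reformulation is the smallest possible among separate reformulations. On a dilated box of fixed dimension it is asymptotically within a factor two of every reformulation. On down-closed domains, however, the required number of binary variables is $\Lambda+\max\sum_ix_i$ up to logarithmic factors in $n$. On the simplex with $\beta\ge n$, coupling reduces the dependence on the number of integer variables from $n$ to $\log^2n$.

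Two gaps remain. On the simplex, $\beta\log^2n$ is the exact order for split sets with bounded coefficients, but for arbitrary reformulations and large $\beta$ we have only placed the answer between $\beta\log n$ and $\beta\log^2n$. On the box, we do not know whether the constant $\frac12$ can be raised to 1. The constants in proposition 3 are also large, and we make no claim about computational performance.

## References

[1] N. Amenta, *Helly-type theorems and generalized linear programming*, Discrete & Computational Geometry **12** (1994), 241–261.

[2] G. E. Andrews, *A lower bound for the volume of strictly convex bodies with many boundary lattice points*, Transactions of the American Mathematical Society **106** (1963), 270–279.

[3] M. Aprile, M. Conforti, and M. Di Summa, *Binary extended formulations and sequential convexification*, arXiv:2106.00354.

[4] E. Balas, S. Ceria, and G. Cornuéjols, *A lift-and-project cutting plane algorithm for mixed 0-1 programs*, Mathematical Programming **58** (1993), 295–324.

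[5] A. Basu, T. Chen, M. Conforti, and H. Jiang, *Helly systems and certificates in optimization*, arXiv:2111.05225.

[6] P. Bonami and F. Margot, *Cut generation through binarization*, Mathematical Programming **154** (2015), 197–223.

[7] N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk, *On the set of divisors of a number*, Nieuw Archief voor Wiskunde **23** (1951), 191–193.

[8] S. Dash, O. Günlük, and R. Hildebrand, *Binary extended formulations*, arXiv:1801.01208.

[9] S. S. Dey, D. Morán, and J. Xu, *Branching with a pre-specified finite list of k-sparse split sets for binary MILPs*, arXiv:2408.05392.

[10] J. Huchette and J. P. Vielma, *A combinatorial approach for small and strong formulations of disjunctive constraints*, arXiv:1607.04803.

[11] M. Köppe, Q. Louveaux, and R. Weismantel, *Intermediate integer programming representations using value disjunctions*, arXiv:math/0603311.

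[12] L. Mattner and B. Roos, *Maximal probabilities of convolution powers of discrete uniform distributions*, Statistics & Probability Letters **78** (2008), 2992–2996.

[13] J. Owen and S. Mehrotra, *On the value of binary expansions for general mixed-integer linear programs*, Operations Research **50** (2002), 810–819.

[14] J. Paat, M. Schlöter, and R. Weismantel, *The integrality number of an integer program*, arXiv:1904.06874.

[15] N. Pippenger, *An information-theoretic method in combinatorial theory*, Journal of Combinatorial Theory, Series A **23** (1977), 99–104.

[16] J. Radhakrishnan and A. Ta-Shma, *Bounds for dispersers, extractors, and depth-two superconcentrators*, SIAM Journal on Discrete Mathematics **13** (2000), 2–24.

[17] J.-S. Roy, *"Binarize and Project" to generate cuts for general mixed-integer programs*, Algorithmic Operations Research **2** (2007), no. 1, 37–51.

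[18] M. Sipser and D. A. Spielman, *Expander codes*, IEEE Transactions on Information Theory **42** (1996), 1710–1722.
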